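# Maximin Share Scheduling on Few Machines with Many Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin share (MMS) allocations of jobs to $m$ machines, where each job has a processing time, a deadline, and a positive or negative value for each machine. Jansen, Lassota, Tutas and Vetta (2024) proved fixed-parameter tractability in $m$, the number $\#d$ of distinct deadlines, the largest processing time $p_{\max}$ and the largest absolute value $v_{\max}$. Their running time is exponential in $\#d^2$.

We remove $\#d$ from the exponent. In time
$$(2p_{\max}v_{\max})^{O(m^2)}\cdot \#d^{\,2m}\cdot\mathrm{poly}(|I|)$$
we compute all maximin shares, decide whether an MMS allocation exists, and find optimal additive, welfare and multiplicative approximations, the last with the ratio capped at 1. Under the exponential time hypothesis, the exponent of $\#d$ is optimal up to a constant factor. The algorithm rests on a structural theorem: some optimal allocation differs from round robin on a number of jobs that is linear in $\#d$ when the other three parameters are fixed.

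A second algorithm handles the uncapped ratio. When jobs form independently scheduled groups, it depends only on the number of deadlines within one group. This dependence is polynomial of degree $O(m^2)$, while the dependence on $p_{\max}$ is exponential. Finally, we show that the parameterization $\{m,p_{\max},v_{\max}\}$ is in XP and W[1]-hard, which corrects an earlier NP-hardness claim.

## 1 Introduction

Picture a small courier firm. It has a handful of drivers, each delivery takes a few time slots, and the drivers rate deliveries on a coarse scale. The customers, however, choose their own deadlines, and a day's orders may carry hundreds of different ones. Can the firm divide the work fairly in reasonable time?

Jansen, Lassota, Tutas and Vetta [14] gave exact algorithms for this question, measuring fairness by maximin shares. In their algorithm for this setting, the number of deadlines appears in the exponent of the running time. We move it to the base and determine, up to a constant factor and assuming the exponential time hypothesis (ETH), the power with which it must appear.

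### 1.1 The Model

We use the model of [14]. There are $m$ machines and a set $\mathcal J$ of $n$ jobs. Job $j$ has a processing time $p_j\in\mathbb Z_{\ge0}$, a deadline $d_j\in\mathbb Z_{\ge0}$, and a value $v_i(j)\in\mathbb Z$ for each machine $i$. Valuations are additive. The jobs may be divided into *groups*, such as days, which are scheduled independently and interact only through the values. An ordinary instance has one group.

An *allocation* is a map $\sigma:\mathcal J\to[m]$. It gives machine $i$ the value $V_i(\sigma)=v_i(\sigma^{-1}(i))$.

A *checkpoint* $k$ consists of a group and a deadline $D_k$ occurring in that group. The jobs of the group with deadline at most $D_k$ are *due at* $k$. The *load* $L_{ik}(\sigma)$ is the total processing time of the jobs on machine $i$ that are due at $k$. By the earliest deadline first rule, all jobs can finish on time exactly when $L_{ik}(\sigma)\le D_k$ for all $i$ and $k$. We then call $\sigma$ *feasible*. Our algorithms detect the case in which no feasible allocation exists.

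The *maximin share* and the *proportional share* of machine $i$ are
$$\mathrm{MMS}_i=\max_{\sigma\text{ feasible}}\ \min_{i'\in[m]}v_i(\sigma^{-1}(i')),\qquad P_i=\frac{v_i(\mathcal J)}{m}.$$
A minimum is at most an average, so $\mathrm{MMS}_i\le P_i$.

The *shortfall* of machine $i$ is $\delta_i=\max\{\mathrm{MMS}_i-V_i(\sigma),0\}$. The *ratio* $\alpha(\sigma)$ is the supremum of all $\alpha>0$ such that every machine satisfies
$$V_i(\sigma)\ge\begin{cases}\alpha\cdot\mathrm{MMS}_i&\text{if }\mathrm{MMS}_i\ge0,\\ \mathrm{MMS}_i/\alpha&\text{if }\mathrm{MMS}_i<0.\end{cases}$$
It is $0$ if there is no such $\alpha$. We consider four problems over feasible allocations:

1. **MMS:** decide whether all shortfalls can be zero.
2. **×-MMS:** maximize $\min\{1,\alpha(\sigma)\}$.
3. **+-MMS:** minimize $\max_i\delta_i$.
4. **wf-MMS:** minimize $\sum_i\delta_i$.

In [14] the multiplicative objective is written without the cap at 1, although the algorithms there search for a ratio only after ruling out an MMS allocation. We treat both versions, and call the maximization of $\alpha(\sigma)$ itself *uncapped ×-MMS*.

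Let $\#d$ be the number of checkpoints. For one group, this is the number of distinct deadlines. Let $\ell\le\#d$ be the largest number of distinct deadlines in a group, and $g_{\max}$ the largest number of jobs in a group. We abbreviate $p=p_{\max}$ and $v=v_{\max}$, and take both to be at least 1. Let $\Lambda$ be the least common multiple of the positive processing times, so $p\le\Lambda\le2^{O(p)}$. Throughout, $\mathrm{poly}(|I|)$ is a polynomial in the input size whose degree is an absolute constant.

### 1.2 Our Results

The main theorem of [14] gives fixed-parameter tractable (FPT) algorithms for three parameterizations: (i) $n$, (ii) $\{m,v,g_{\max}\}$ and (iii) $\{m,\#d,p,v\}$. The parameter dependence stated for (iii) is $\max\{p,v\}^{O(\#d^2m^3)}$. Our first result makes the dependence on $\#d$ polynomial for each $m$.

**Meta-Theorem 1.** *All maximin shares can be computed, and the MMS, (capped) ×-MMS, +-MMS and wf-MMS problems can be solved, in time $(2pv)^{O(m^2)}\cdot\#d^{\,2m}\cdot\mathrm{poly}(|I|)$.*

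The second result replaces $\#d$ by $\ell$ and removes the cap, at the price of a larger exponent.

**Meta-Theorem 2.** *All maximin shares can be computed, and the four problems and uncapped ×-MMS can be solved, in time $(2m\ell\Lambda v)^{O(m^2)}\cdot\mathrm{poly}(|I|)$.*

This allows arbitrarily many groups of arbitrary size. It implies the tractability of both (ii) and (iii), as we explain at the end of Section 4.

**Meta-Theorem 3.** *Each of the four problems is W[1]-hard with parameter $m$. Assuming ETH, none can be solved in time $f(m)\cdot|I|^{o(m)}$ for any function $f$. Both statements hold for one group, processing times in $\{1,2\}$ and values in $\{0,1\}$.*

Since $\#d\le|I|$, ETH excludes every running time of the form $f(m,p,v)\cdot\#d^{\,o(m)}\cdot\mathrm{poly}(|I|)$. Thus the exponent of $\#d$ in Meta-Theorem 1 has the right order. We do not know whether the exponents $O(m^2)$ in our two bounds are necessary.

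These results also correct one case of the classification in [14]. Section 6 of that paper states NP-hardness for constant $m$, $p$ and $v$. The reduction creates $2s$ jobs for each number $s$ of a Partition instance, so it takes only pseudo-polynomial time. The statement would in fact imply $\mathrm P=\mathrm{NP}$, since Meta-Theorem 1 gives polynomial time in this case. The intended conclusion, that $\{m,p,v\}$ admits no FPT algorithm, follows from Meta-Theorem 3 assuming $\mathrm{FPT}\ne\mathrm W[1]$.

### 1.3 Related Work

Maximin shares are due to Budish [4]. MMS allocations need not exist [18], which led Aziz et al. [1] to ask for the best ratio in a given instance. Without deadlines, Bredereck et al. [2] obtained FPT algorithms in the number of agents and the largest value. Gupta and Seetharaman [10] recently proved that deciding existence is $\Delta_2^P$-complete in general.

The algorithm of [14] for (iii) solves an $n$-fold integer program with $r=m(\#d+1)$ global constraints, using [7]. Integer programming has advanced considerably since then. Exponents linear in the number of constraints are known for combinatorial $n$-fold programs with few blocks [12, 15] and for programs with bounded variables [5]. Integer programs can be solved in time singly exponential in the number of variables [22], and bin packing is FPT in the number of item types [16]. For very few deadlines, some of these tools depend more mildly on $p$ or $v$ than our bounds do. In the natural formulations, however, the numbers of constraints, variables and item types all grow with $\#d$. The resulting bounds therefore remain at least exponential in $\#d$.

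Our structural theorem is closest to a balancing lemma of Mnich and Wiese [19] for makespan minimization on identical machines. Here the balancing must also preserve many deadlines and $m$ different valuations. We combine it with the proximity argument of Cook et al. [6]. Our second algorithm follows the augmentation approach of [8, 17]. Those papers already imply tractability in $\{m,\ell,p,v\}$, and our contribution there is the polynomial dependence on $\ell$.

For the lower bounds, we take from [14] the idea of tying jobs together by staggered deadlines. We also use a grid of goods in the style of the counterexamples of Kurokawa, Procaccia and Wang [18]. Bringmann, Dürr and Węgrzycki [3] proved a tight ETH bound for bin packing with few bins. We need only an easier statement, in which agents may have different valuations, and we prove it directly.

## 2 Overview

Both algorithms use a dynamic program that searches all allocations differing from a given one on at most $R$ jobs. It passes through the deadlines in order and remembers only $2m$ numbers, so its dependence on $R$ is $R^{2m}$. The task is to make $R$ small.

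Section 3 proves Meta-Theorem 1. Splitting every job equally among the machines gives each machine its proportional share, which is at least its maximin share. We show that any feasible allocation can be moved to this equal split by fractional exchanges, each involving two machines and at most two job types. Every partial execution of these exchanges respects all deadlines. This leaves only the $m$ value constraints, whose coefficients do not depend on $\#d$. A proximity argument then gives an optimal allocation within distance $(2pv)^{O(m)}\#d$ of round robin.

Section 4 proves Meta-Theorem 2. Machines may now need more than their proportional shares, so we compare two arbitrary allocations. Their difference is a circulation, which we cut into small pieces. It follows that local search with a bounded radius reaches a global optimum.

Section 5 proves Meta-Theorem 3. We convert an allocation problem with prescribed targets into an MMS existence problem. We then replace each good by a chain of short jobs that the deadlines force onto one machine.

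## 3 FPT algorithm with parameters $m,\#d,p_{\max},v_{\max}$

Two jobs have the same *type* if they agree in group, deadline, processing time and all $m$ values. We sort the jobs by group and then by deadline, keeping jobs of equal type consecutive. The *round-robin allocation* deals them to machines $1,\dots,m$ cyclically in this order. It need not be feasible.

Define the *overload* of an allocation by
$$\mathrm{ov}(\sigma)=\sum_{i,k}\max\{L_{ik}(\sigma)-D_k,0\}.$$
It is zero exactly for feasible allocations. We begin with the search routine.

**Lemma 1.** *Given an allocation $\sigma$ and an integer $R\ge1$, we can compute in time $(9R^2pv)^m\cdot\mathrm{poly}(|I|,\log R)$ a list of allocations with the following property. For every $\pi$ that differs from $\sigma$ on at most $R$ jobs, the list contains some $\pi'$ with $\mathrm{ov}(\pi')\le\mathrm{ov}(\pi)$ and $V_i(\pi')=V_i(\pi)$ for all $i$.*

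*Proof.* We assign the jobs one at a time in the sorted order. A state is a pair $(a,b)\in\mathbb Z^m\times\mathbb Z^m$ comparing the choices made so far with those of $\sigma$ on the same jobs. Here $a_i$ is the difference in processing time on machine $i$ within the current group, and $b_i$ is the difference in its value over all groups. We keep only states with $\|a\|_\infty\le Rp$ and $\|b\|_\infty\le Rv$. There are at most $(9R^2pv)^m$ of them per job.

A transition chooses a machine for the next job. If this is the last job of its group with its deadline, then $a$ and $\sigma$ determine the loads at that checkpoint. The transition then costs the overload at the checkpoint, and otherwise it costs zero. At the end of a group we reset $a$ to zero.

Every path from the initial state $(0,0)$ through all jobs is an allocation. Its cost is the overload, and its final state determines the values. Every $\pi$ within distance $R$ of $\sigma$ is such a path. It suffices to list one cheapest path to each reachable final state. ∎

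Next we recall a standard decomposition. A vector $a$ is *conformal* to $b$ if $a_qb_q>0$ whenever $a_q\ne0$. If $b$ is a sum of vectors conformal to $b$, then every partial sum lies coordinatewise between $0$ and $b$. An *elementary vector* of a linear subspace is a nonzero vector of inclusion-minimal support. Every vector of the subspace whose support lies within that support is a multiple of it.

**Fact 2** (Rockafellar [20] and Cramer's rule). *Every vector $b$ in a subspace of $\mathbb R^N$ is a sum of at most $N$ elementary vectors conformal to $b$. If the subspace is the kernel of an integer matrix with $m$ rows, then every elementary vector is a positive multiple of an integer vector with at most $m+1$ nonzero entries. Up to sign, each of these entries is $1$ or a minor of the matrix.*

Let $T$ be the set of types, and put
$$N=|T|+\#d\le\big((p+1)(2v+1)^m+1\big)\#d\le3p(3v)^m\,\#d.\tag{1}$$
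For $x\in\mathbb R^T$, define
$$v_i(x)=\sum_tv_i(t)x_t,\qquad L_k(x)=\sum_{t\text{ due at }k}p_tx_t.$$
Let $\hat x\in\mathbb R^N$ be $x$ followed by all the numbers $L_k(x)$. A *swap* is a nonzero vector in $\mathbb Z^T$ with at most two nonzero entries, each of absolute value at most $p$.

**Lemma 3.** *Every $y\in\mathbb R^T$ can be written as $y=\sum_c\mu_cc$ with at most $N$ swaps $c$, where each $\mu_c$ is positive and each $\hat c$ is conformal to $\hat y$.*

*Proof.* Apply Fact 2 to the subspace $\{\hat x:x\in\mathbb R^T\}$. It remains to show that if $\hat x$ is elementary, then $x$ is a multiple of a swap. For this it suffices to find a swap $c$ with $\operatorname{supp}\hat c\subseteq\operatorname{supp}\hat x$.

Choose a group that meets the support of $x$, and sort its types in that support by deadline. Let $t$ be the first. If $p_t=0$, or if there is no second type, take the unit vector $c=e_t$.

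Otherwise let $t'$ be the second type, and take $c=p_{t'}e_t-p_te_{t'}$. Then $L_k(c)$ can be nonzero only at checkpoints of this group with $d_t\le D_k<d_{t'}$. At these checkpoints, $L_k(x)=p_tx_t\ne0$. ∎

We now describe an allocation by $z=(z_1,\dots,z_m)$, where $z_i\in\mathbb Z_{\ge0}^T$ counts the jobs of each type on machine $i$. Its *potential* is $\Phi(z)=\sum_i\|z_i\|_2^2$.

Let $z$ be feasible. For each pair $i<i'$, use Lemma 3 to write $z_i-z_{i'}=\sum_c\mu_cc$. Each term defines a *move* $e=(i,i',c)$, which subtracts $c$ from $z_i$ and adds it to $z_{i'}$. Give this move the weight $\lambda_e=\mu_c/m$. Let $E$ be the set of moves, so $|E|\le\binom m2N$.

For $g\in\mathbb R^E$, let $z(g)$ be the result of performing every move $e$ with multiplicity $g_e$. The weights $\lambda$ lead to the equal split:
$$z(\lambda)_i=z_i+\frac1m\sum_{i'\ne i}(z_{i'}-z_i)=\frac1m\sum_{i'}z_{i'}.\tag{2}$$

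**Lemma 4.** *If $g\in\mathbb Z^E$ is nonzero and $0\le g\le\lambda$, then $z(g)$ is a feasible allocation and $\Phi(z(g))<\Phi(z)$.*

*Proof.* The vectors $z(g)_i$ are integral and have the same sum as the $z_i$. Fix one of the $N$ coordinates, and let $a_i$ be its entry in $\hat z_i$.

By conformality, the amount moved from $i$ to $i'$ in this coordinate is $\theta_{ii'}(a_i-a_{i'})$ for some $\theta_{ii'}=\theta_{i'i}\in[0,1/m]$. Put $\theta_{ii}=1-\sum_{i'\ne i}\theta_{ii'}>0$. The matrix $\theta$ is doubly stochastic, and the new entries are
$$a_i'=\sum_{i'}\theta_{ii'}a_{i'}.$$
Each new entry is thus a convex combination of old ones. Hence job counts stay nonnegative, and loads at checkpoint $k$ stay at most $D_k$. This proves feasibility.

Jensen's inequality gives $\sum_i(a_i')^2\le\sum_ia_i^2$. Since $\theta_{ii}>0$, the inequality is strict if a nonzero amount is moved between some pair of machines. Choose a move $e=(i,i',c)$ with $g_e>0$ and a type $t$ with $c_t\ne0$. The moves of this pair cannot cancel in coordinate $t$, by conformality. So the potential strictly decreases. ∎

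We can now prove the structural theorem.

**Theorem 5.** *Let $R=12m^4p^2(9pv^2)^m\,\#d$. For every feasible allocation $\sigma$ there is a feasible allocation $\pi$ that differs from round robin on at most $R$ jobs and satisfies*
$$V_i(\pi)\ge\min\{V_i(\sigma),P_i\}\qquad\text{for all }i.\tag{3}$$

*Proof.* The allocation $\sigma$ itself satisfies (3). Among all feasible allocations satisfying (3), choose $z$ with the least potential. Define $E$ and $\lambda$ for $z$ as above.

Let $W\in\mathbb Z^{m\times E}$ record the effect of the moves on the values. The column of $(i,i',c)$ has $-v_i(c)$ in row $i$, has $v_{i'}(c)$ in row $i'$, and is zero elsewhere. Its Euclidean norm is at most $2\sqrt2\,pv\le3pv$. By Hadamard's inequality, all minors of $[\,W\mid-I_m\,]$ have absolute value at most $\kappa=(3pv)^m$.

Put $h=W\lambda$. By (2), we have $h_i=P_i-v_i(z_i)$. The vector $(\lambda,h)$ lies in the kernel of $[\,W\mid-I_m\,]$, so Fact 2 gives
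$$(\lambda,h)=\sum_s\beta_s\,(g^s,Wg^s)$$
with at most $|E|+m\le m^2N$ terms. Here $\beta_s>0$, and each $(g^s,Wg^s)$ is a nonzero integer vector conformal to $(\lambda,h)$, with $\|g^s\|_1\le(m+1)\kappa$.

Suppose that some $\beta_s\ge1$. Then $g^s\ne0$ and $0\le g^s\le\lambda$. By Lemma 4, $z(g^s)$ is feasible and has smaller potential. Moreover, $(Wg^s)_i$ lies between $0$ and $h_i$. The new value of machine $i$ therefore lies between $v_i(z_i)$ and $P_i$, and (3) still holds. This contradicts the choice of $z$.

Hence all $\beta_s<1$, which gives $\|\lambda\|_1\le2m^3N\kappa$. Every swap has $\ell_1$-norm at most $2p$. Using (1), we obtain
$$\sum_{i<i'}\|z_i-z_{i'}\|_1\le2pm\|\lambda\|_1\le4m^4pN\kappa\le R.$$

It remains to realize the counts $z$ by an allocation close to round robin. For each type $t$, let $u_t=\min_iz_{it}$. Assign the first $mu_t$ jobs of this type as round robin does. These jobs are consecutive, so each machine receives $u_t$ of them. Assign the remaining jobs so as to obtain the counts $z$. Their total number is
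$$\sum_t\sum_i(z_{it}-u_t)\le\sum_{i<i'}\|z_i-z_{i'}\|_1\le R.\qquad∎$$

Together with Lemma 1, this yields Meta-Theorem 1.

**Theorem 6.** *In time $(2pv)^{O(m^2)}\cdot\#d^{\,2m}\cdot\mathrm{poly}(|I|)$ we can*

1. *decide whether a feasible allocation exists,*
2. *compute $\mathrm{MMS}_i$ for every machine, and*
3. *solve the MMS, (capped) ×-MMS, +-MMS and wf-MMS problems.*

*Proof.* Apply Lemma 1 to round robin with the radius of Theorem 5, and discard the infeasible entries of the list. The running time is as stated, because $(9R^2pv)^m=(2pv)^{O(m^2)}\#d^{\,2m}$. For every feasible $\sigma$, the remaining list contains an allocation satisfying (3). This proves the first part.

To compute $\mathrm{MMS}_i$, build the list for the instance in which all machines have valuation $v_i$. Apply (3) to an allocation attaining $\mathrm{MMS}_i$. Since $\mathrm{MMS}_i\le P_i$, some entry gives every machine at least $\mathrm{MMS}_i$. So $\mathrm{MMS}_i$ is the largest minimum value in this list.

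For the third part, use the list for the original instance. Inequality (3) implies
$$\min\{V_i(\pi),\mathrm{MMS}_i\}\ge\min\{V_i(\sigma),\mathrm{MMS}_i\}.$$
Thus no shortfall under $\pi$ exceeds the corresponding shortfall under $\sigma$. For $0<\alpha\le1$, the threshold of machine $i$ in the definition of the ratio is at most $\mathrm{MMS}_i$. So $\pi$ meets it whenever $\sigma$ does. The list therefore contains an optimum for each problem, and we find it by scanning. ∎

## 4 FPT algorithm for group instances with parameters $m,\ell,p_{\max},v_{\max}$

Fix two allocations $\sigma$ and $\pi$, not necessarily feasible, and let $X$ be the set of jobs on which they differ. For $Y\subseteq X$, let $\sigma_Y$ agree with $\pi$ on $Y$ and with $\sigma$ elsewhere. Write $\Delta L(Y)$ and $\Delta V(Y)$ for the changes in the vectors $(L_{ik})$ and $(V_i)$ when passing from $\sigma$ to $\sigma_Y$. Both are additive over disjoint sets. We first split $X$ with respect to the loads.

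**Lemma 7.** *The set $X$ can be partitioned into blocks $Y$ of at most $G=2m^3\ell^2p\Lambda$ jobs such that every $\Delta L(Y)$ is conformal to $\Delta L(X)$.*

*Proof.* Partitioning $X$ by groups gives conformal load changes. Among all refinements with this property, choose one with the most nonempty blocks. Let $Y$ be a block. A job of processing time zero could be split off, so if $Y$ contains one, then $|Y|=1$. Assume that it contains none.

Number the checkpoints of the group of $Y$ as $1,\dots,\ell'$ by increasing deadline. Build a network with nodes $(i,k)$ for $i\in[m]$ and $k\in[\ell']$, and one further node that serves as $(i,\ell'+1)$ for every $i$. It has two kinds of arcs.

- **Job arcs.** Classify the jobs of $Y$ by old machine $i$, new machine $i'$, deadline $D_k$ and processing time $q$. Each nonempty class gives an arc from $(i,k)$ to $(i',k)$. Its flow is $q$ times the size of the class.
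- **Load arcs.** An arc from $(i,k)$ to $(i,k+1)$ carries the flow $\Delta L(Y)_{ik}$. If this number is negative, reverse the arc and negate its flow.

The net inflow at $(i,k)$ along job arcs is $\Delta L(Y)_{ik}-\Delta L(Y)_{i,k-1}$, where the second term is zero for $k=1$. Hence the flow is a circulation.

There are at most $2m^2\ell p$ arcs, so the circulation is a positive combination of at most that many simple directed cycles. Each cycle has at most $m\ell$ job arcs. It has at least one, because the load arcs form a tree when directions are ignored.

Suppose that some cycle has coefficient greater than $\Lambda$. From each class on the cycle, choose $\Lambda/q$ jobs, where $q$ is the processing time of the class. These jobs form a nonempty proper subset $Y'$ of $Y$. By flow conservation, $\Delta L(Y')$ is given by the signed flow on the load arcs when $\Lambda$ units are sent around the cycle. It therefore lies coordinatewise between $0$ and $\Delta L(Y)$. We could then split $Y$ into $Y'$ and $Y\setminus Y'$, a contradiction.

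So all coefficients are at most $\Lambda$. The total flow on job arcs is at most $2m^2\ell p\cdot m\ell\cdot\Lambda=G$, and every job of $Y$ contributes at least one unit to it. ∎

To control the values as well, we use the following bound on Graver bases.

**Fact 8** (Eisenbrand, Hunkenschröder and Klein [8]). *Let $A$ be an integer matrix with $m$ rows and entries of absolute value at most $a$. Every integer vector in its kernel is a sum of integer kernel vectors that are conformal to it and have $\ell_1$-norm at most $(2ma+1)^m$.*

**Lemma 9.** *The set $X$ can be partitioned into sets $Z$ of at most $R'=G(2mGv+1)^m$ jobs such that every $(\Delta L(Z),\Delta V(Z))$ is conformal to $(\Delta L(X),\Delta V(X))$.*

*Proof.* Let $W$ have one column $\Delta V(Y)$ for each block of Lemma 7. Its entries have absolute value at most $Gv$. Apply Fact 8 to the vector $(\mathbf 1,\Delta V(X))$ in the kernel of $[\,W\mid-I_m\,]$.

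The first components of the summands are $0/1$ vectors that add up to $\mathbf 1$. They partition the blocks into families of at most $(2mGv+1)^m$ blocks. Let each $Z$ be the union of one family. Its value change is conformal by Fact 8, and its load change is a sum of conformal vectors. ∎

**Theorem 10.** *Given integer targets $\varphi_i\in[-nv,nv+1]$, we can minimize $\sum_i\max\{\varphi_i-V_i(\sigma),0\}$ over feasible allocations, or report that there are none, in time $(2m\ell\Lambda v)^{O(m^2)}\cdot\mathrm{poly}(|I|)$.*

*Proof.* Put $K=m(2nv+1)+1$, and consider the function
$$F(\sigma)=K\cdot\mathrm{ov}(\sigma)+\sum_i\max\{\varphi_i-V_i(\sigma),0\}$$
on all allocations. The second term is smaller than $K$, so it suffices to minimize $F$.

Suppose that $F(\pi)<F(\sigma)$, and take the partition of Lemma 9. For a convex function $f:\mathbb R\to\mathbb R$ and increments $a_s$ of a common sign,
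$$\sum_s\big(f(y+a_s)-f(y)\big)\le f\Big(y+\sum_sa_s\Big)-f(y).$$
The function $F$ is a sum of convex functions of individual loads and values. Hence
$$\sum_Z\big(F(\sigma_Z)-F(\sigma)\big)\le F(\pi)-F(\sigma)<0.$$
So some $\sigma_Z$ improves on $\sigma$. Lemma 1 with radius $R'$ lists an allocation at least as good as $\sigma_Z$.

We start from any allocation and repeat this step until the list contains no improvement. The result minimizes $F$. Since $F$ is an integer between $0$ and $K(mn^2p+1)$, the number of steps is polynomial in $m$, $n$, $p$ and $v$. Finally, $p\le\Lambda$ and $R'=(2m\ell\Lambda v)^{O(m)}$, which gives the running time. ∎

Suitable choices of targets now give Meta-Theorem 2.

**Theorem 11.** *In time $(2m\ell\Lambda v)^{O(m^2)}\cdot\mathrm{poly}(|I|)$ we can compute all maximin shares and solve the MMS, +-MMS and wf-MMS problems, as well as capped and uncapped ×-MMS.*

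*Proof.* Theorem 10 decides whether given targets can all be met. For this purpose, targets may be rounded up and clipped to $[-nv,nv+1]$.

To compute $\mathrm{MMS}_i$, give all machines the valuation $v_i$ and try every common target. With the original valuations, the targets $\varphi_i=\mathrm{MMS}_i$ then solve MMS and wf-MMS. For +-MMS, try the targets $\mathrm{MMS}_i-\delta$ for $\delta=0,\dots,2nv$.

The optimal ratio is infinite exactly when no share is positive and the targets $\varphi_i=0$ can be met. If it is finite and positive, it equals $a/\mathrm{MMS}_i$ or $\mathrm{MMS}_i/a$ for some $i$ and some integer $|a|\le nv$. We test these $O(mnv)$ candidates. If all tests fail, every feasible allocation has ratio zero. An uncapped optimum is also a capped optimum. ∎

Theorem 11 implies tractability for (iii), since $\ell\le\#d$. For (ii), note that $\ell\le g_{\max}$. The algorithm of Frank and Tardos [9] replaces the processing times and deadlines of each group, in polynomial time, by integers of magnitude $2^{O(g_{\max}^3)}$. It preserves the sign of every integer combination whose coefficients have $\ell_1$-norm at most $g_{\max}+1$. The feasible allocations are therefore unchanged, and $\Lambda$ becomes bounded by a function of $g_{\max}$.

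## 5 Hardness Results

We start from the following problem, which we call *Target Allocation*. There are $k$ agents with nonnegative integer additive valuations over a set of goods, and nonnegative integer targets $\varphi_i$. The question is whether the goods can be allocated so that every agent meets its target. All numbers are written in unary, and $U$ denotes the input size.

### Target Allocation is hard in the number of agents

**Lemma 12.** *Target Allocation is W[1]-hard with parameter $k$. Assuming ETH, it has no algorithm with running time $f(k)\cdot U^{o(k)}$.*

*Proof.* Unary Bin Packing with $k$ bins is W[1]-hard [13]. Let $B$ be the capacity. We may assume that the total size is at most $kB$, and pad it to $kB$ with unit items. Giving each agent the sizes as values and the target $B$ proves the first claim.

For the second claim, take a 3-CNF formula with $\nu$ variables, each occurring at most three times. Under ETH there is an $\varepsilon>0$ such that these formulas cannot be decided in time $2^{\varepsilon\nu}\mathrm{poly}(\nu)$ [11, 21].

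Fix $h$. Split the variables evenly into $h$ *parts*, and split the clauses evenly into $h$ further parts. Each occurrence of a variable in a clause belongs to two parts, and each part has at most $q=3\lceil3\nu/h\rceil$ occurrences. A set $X$ of occurrences of a part is *admissible* if the following holds:

- for a clause part, $X$ contains an occurrence from each of its clauses;
- for a variable part, $X$ contains, for each of its variables, all positive or all negative occurrences.

The formula is satisfiable exactly when each occurrence can be given to one of its two parts so that all parts receive admissible sets. For one direction, give true occurrences to clause parts and false ones to variable parts. For the other, choose for each variable a sign whose occurrences all stay at the variable part, and make that literal false.

Greedily colour the occurrences with $0,\dots,2q-1$ so that occurrences sharing a part have different colours. Each occurrence becomes a good of weight $2^{\text{colour}}$. Put $C=2^{2q+1}$. For a set $X$ of occurrences of one part, its total weight $w(X)$ is less than $C/2$ and determines $X$. For every part and every admissible $X$, add a *selector* good of weight $C-w(X)$.

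Each part is an agent with target $C$. It values its own occurrences and selectors at their weights. One further agent values all selectors at their weights and has target $\max\{S-2hC,0\}$, where $S$ is the total weight. All other values are zero.

Given admissible sets for all parts, hand each part its set and the matching selector, and give the remaining selectors to the last agent. This meets all targets.

Conversely, the targets sum to at least $S$. If all are met, then all are met exactly, and every good goes to an agent who values it. Each part needs a selector, and two selectors would exceed $C$. So it receives exactly one, say for $X$. Its occurrences then weigh $w(X)$ and thus form the set $X$. Hence the formula is satisfiable.

The instance has $k=2h+1$ and $U\le2^{27\nu/h}\mathrm{poly}(\nu,h)$, and it can be built in time polynomial in this bound. For a large enough constant $h$, an $f(k)U^{o(k)}$ algorithm would decide the formula in time $2^{\varepsilon\nu}\mathrm{poly}(\nu)$. ∎

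### Targets can be turned into maximin shares

**Lemma 13.** *In time $2^{O(k^2)}U^{O(1)}$, a Target Allocation instance can be transformed into a fair division instance with $m=k+3$ agents, unary nonnegative values and no deadlines. The new instance has an MMS allocation exactly when the original targets can be met. The transformation also outputs the maximin shares.*

*Proof.* We first make each target equal to a $1/m$ fraction of the agent's total value. Let $S_i$ be the total value of the goods for agent $i\le k$. Add a good worth $S_i$ to agent $i$ alone, and raise its target to $\psi_i=\varphi_i+S_i$. Add an agent $k+1$ with target $\psi_{k+1}=1$, who values only one new good, the *prize*. The prize is worth $m$ to this agent and $m\psi_i-2S_i\ge0$ to each $i\le k$.

Agent $k+1$ must receive the prize, so the new targets can be met exactly when the old ones can. Let $Q$ be the resulting set of goods. Every agent $i\le k+1$ values $Q$ at $m\psi_i$.

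Next, add one good for each cell of an $m\times m$ grid. Writing $E_{rc}$ for the matrix units, put
$$\eta=\sum_{r,c<m}3^{rm+c}\,(E_{rc}-E_{rm}-E_{mc}+E_{mm}),\qquad K=1+\sum_{r,c}|\eta_{rc}|.$$
Give cell $(r,c)$ the *size* $s_{rc}=K+\eta_{rc}>0$. Every row and every column has size $mK$.

We claim that no other set of cells has size $mK$. Let $\chi$ be the indicator matrix of such a set. By the choice of $K$, the set has $m$ cells and
$$\sum_{r,c<m}3^{rm+c}(\chi_{rc}-\chi_{rm}-\chi_{mc}+\chi_{mm})=0.$$
The brackets lie in $[-2,2]$. They all vanish, since the nonzero bracket with the lowest power would have to be divisible by 3. Hence each row of $\chi$ differs from the last row by a constant. If the last row is constant, the set is a union of rows. Otherwise all rows are equal, and the set is a union of columns. As it has $m$ cells, the claim follows.

Finally, add two agents called *guards*, who value $Q$ at zero. Let $H=1+m^2\max_i\psi_i$. Every agent values cell $(r,c)$ at $Hs_{rc}$ plus a bonus:

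- for agent $i\le k+1$, the bonus is $\psi_i$ if $r<m$, and zero otherwise;
- for a guard, the bonus is $1$ if $r=m$, and zero otherwise.

Agent $i\le k+1$ obtains $m$ bundles of equal value by taking the rows and adding $Q$ to the last. Its maximin share is therefore $HmK+m\psi_i$. A guard obtains equal bundles from the columns, so its share is $HmK+1$.

For each agent, all bonuses and $Q$ together are worth less than $H$. In an MMS allocation, every agent must therefore receive cells of total size at least $mK$, and hence exactly $mK$. Since rows and columns intersect, the agents receive either all the rows or all the columns. Rows can satisfy only one guard, so they receive the columns.

Any column satisfies a guard. It gives agent $i\le k+1$ the bonus $(m-1)\psi_i$, leaving exactly $\psi_i$ to be obtained from $Q$. Thus an MMS allocation exists exactly when the targets $\psi_i$ can be met. ∎

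### Deadlines simulate goods of large value

**Lemma 14.** *A fair division instance with $m$ agents and unary nonnegative values can be transformed in polynomial time into a scheduling instance with $m$ machines, one group, processing times in $\{1,2\}$ and values in $\{0,1\}$. The two instances have the same maximin shares and the same attainable value vectors.*

*Proof.* Let $B\ge2$ bound all values. The goods receive consecutive time intervals $[t,t+2B]$, starting at time zero. For the good with interval $[t,t+2B]$, create the following jobs.

| Jobs | Processing time | Deadline |
|---|---|---|
| One *main job* for each $h=1,\dots,B$ | 2 | $t+2h$ |
| $m-1$ fillers | 1 | $t+1$ |
| $m-1$ fillers for each $h=1,\dots,B-1$ | 2 | $t+2h+1$ |
| $m-1$ fillers | 1 | $t+2B$ |

Main job $h$ has value 1 for machine $i$ if agent $i$ values the good at $h$ or more. All other values are zero. The main jobs together therefore have the same values as the good.

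The jobs of each interval have total processing time $2Bm$. So in a feasible allocation, the earlier intervals load every machine to exactly $t$.

Let machine $i$ receive the first main job. The fillers with deadline $t+1$ must then go to the other machines, one each. Suppose that, for some $h<B$, the jobs with deadline at most $t+2h$ load machine $i$ to $t+2h$ and the others to $t+2h-1$. The next $m-1$ fillers again fit only on the other machines, one each. After that, the next main job fits only on $i$. By induction, machine $i$ receives all the main jobs.

Conversely, any machine can take the main jobs while the others take one filler of each deadline. So feasible allocations of the jobs induce exactly the allocations of the goods, and every agent's value for every bundle is preserved. ∎

The three lemmas combine to give Meta-Theorem 3.

**Theorem 15.** *Consider instances with one group, processing times in $\{1,2\}$ and values in $\{0,1\}$. On these, the MMS, ×-MMS, +-MMS and wf-MMS problems are W[1]-hard with parameter $m$. Assuming ETH, none can be solved in time $f(m)\cdot|I|^{o(m)}$.*

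*Proof.* Lemmas 13 and 14 reduce Target Allocation to MMS on these instances, with $m=k+3$ and $|I|\le2^{O(k^2)}U^{O(1)}$. The claims for MMS follow from Lemma 12.

For each of the other three problems, an optimal allocation is an MMS allocation whenever one exists. The reduction supplies the maximin shares, so we can check this in polynomial time. The same lower bounds follow. ∎

## References

[1] H. Aziz, G. Rauchecker, G. Schryen and T. Walsh. Algorithms for max-min share fair allocation of indivisible chores. *AAAI*, 2017.

[2] R. Bredereck, A. Kaczmarczyk, D. Knop and R. Niedermeier. High-multiplicity fair allocation: Lenstra empowered by $n$-fold integer programming. *EC*, 2019.

[3] K. Bringmann, A. Dürr and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[4] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6), 2011.

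[5] L. Chen, Y. Mao and G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.

[6] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.

[7] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. *SODA*, 2021.

[8] F. Eisenbrand, C. Hunkenschröder and K.-M. Klein. Faster algorithms for integer programs with block structure. *ICALP*, 2018.

[9] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[10] S. Gupta and S. Seetharaman. The existence of maximin share allocations is $\Delta_2^P$-complete. arXiv:2609.15841, 2026.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

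[12] K. Jansen, K. Kahler, L. Pirotton and M. Tutas. New algorithm for combinatorial $n$-folds and applications. 2025.

[13] K. Jansen, S. Kratsch, D. Marx and I. Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences* 79(1), 2013.

[14] K. Jansen, A. Lassota, M. Tutas and A. Vetta. FPT algorithms using minimal parameters for a generalized version of maximin shares. arXiv:2409.04225, 2024.

[15] K. Jansen, F. Ohnesorge and B. Schumacher. Canonical truncation for mixed-integer and combinatorial $n$-fold optimization. arXiv:2611.16820, 2026.

[16] T. Koana and S. Kumabe. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.

[17] M. Koutecký, A. Levin and S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. *ICALP*, 2018.

[18] D. Kurokawa, A. Procaccia and J. Wang. Fair enough: Guaranteeing approximate maximin shares. *Journal of the ACM* 65(2), 2018.

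[19] M. Mnich and A. Wiese. Scheduling and fixed-parameter tractability. *Mathematical Programming* 154, 2015.

[20] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969.

[21] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1), 1984.

[22] *Integer programming in deterministic singly exponential time.* arXiv:2612.22721, 2026.
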